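# Quantized Fraction of Real Eigenvalues in Disordered Wires with a Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ring with $n$ orbitals per site, a real symmetric Gaussian random potential and a constant imaginary vector potential $h$ is studied. The disorder is weak and the ring is much longer than the localization length $\xi$. We prove that in this limit real and complex eigenvalues coexist at the same energy whenever $1<h\xi<n$. The fraction of exactly real eigenvalues depends on $h$ only through the integer part $j$ of $h\xi$. It is an explicit rational number, which tends to $1/(2j+1)$ if one subsequently lets $n\to\infty$. A thick wire thus passes through a sequence of transitions, with plateaus $1,\frac13,\frac15,\dots$ The whole limiting distribution of the eigenvalues is also found. It follows from a closed formula for all Lyapunov exponents of the isotropic orthogonal wire at complex energy.

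## I. Introduction

Hatano and Nelson [1] observed that a constant imaginary vector potential $h$ can delocalize the states of a disordered ring. The single chain is well understood [3–5]. Its eigenvalues stay real while $h$ is below the inverse localization length $1/\xi$, and then move onto curves in the complex plane. Real and complex eigenvalues belong to different ranges of energy.

Efetov [2] derived a supermatrix $\sigma$-model for such systems and solved its zero-dimensional version. In the orthogonal ensemble he found a mixture: a fraction $\int_0^1e^{-a_0^2t^2}dt$ of the eigenvalues is real and the rest are complex. The same law was later obtained for weakly asymmetric Gaussian matrices [6]. However, $a_0^2$ is proportional to the volume, so this fraction vanishes for a large sample. Efetov left open how the transition occurs in a thick wire, and whether a mixture can exist outside the zero-dimensional regime.

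Kolesnikov and Efetov [7] studied a wire with broken time reversal symmetry by the $\sigma$-model and predicted one abrupt transition. The logarithmic potential of the eigenvalues of a multichannel ring has been expressed through its Lyapunov exponents at complex energy [8,9]. This does not give the exponents, and it cannot distinguish real eigenvalues from eigenvalues exponentially close to the real axis. Goldsheid and Sodin [5] proved reality of eigenvalues below the smallest exponent, and remarked that on a strip the full answer should involve all the exponents.

Here both of Efetov's questions are answered for the time reversal invariant $n$-orbital chain with Gaussian disorder, in the limit of weak disorder and large length. The first transition makes only a part of the spectrum complex. For large $n$ one third of the eigenvalues remain real. This fraction persists until $h\xi=2$, where it drops to one fifth, and so on.

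The proof has two parts. First, the stationary law of the $k$ fastest growing solutions at complex energy is found as a mixture of conditioned Gaussian measures. For $k=n$ this law is the known Laguerre ensemble of an absorbing wire [11]. Exact results for the multichannel white-noise Schrödinger operator have appeared recently [12,13], and Grabsch [13] also obtains Lyapunov exponents by differentiating $k$-fold integrals. For $k<n$, however, the sum of the $k$ largest exponents is not harmonic off the real axis, so it cannot be found by analytic continuation from real energies. Second, we show that the limiting mass on the real axis consists of exactly real eigenvalues. This part adapts Wegner's averaging [14] and Le Page's contraction argument [15].

Section II introduces the model and states the results. The stationary law is derived in Section III and the exponents are computed in Section IV. Sections V and VI treat the complex and the real eigenvalues. Section VII is a discussion, and two technical lemmas are proved in the Appendix.

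## II. The model and its basic properties

We take the lattice Hamiltonian of Refs. [1,2] with $n$ orbitals per site,

$$
(H\phi)_r=e^{h}\phi_{r-1}+e^{-h}\phi_{r+1}+\lambda V_r\phi_r,\qquad \phi_r\in\mathbb C^n,\quad r\in\mathbb Z/L\mathbb Z. \tag{2.1}
$$

The $V_r$ are independent real symmetric Gaussian matrices with zero mean and $\mathbb E V_{ab}V_{cd}=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}$. For $|E|<2$, the velocity, the density of states and the weak-disorder localization length are

$$
v=\sqrt{4-E^2},\qquad \nu(E)=\frac1{\pi v},\qquad \xi(E)=\frac{v^2}{\lambda^2}.
$$

We put $\nu=0$ for $|E|\ge2$. Throughout, $n\geq1$ and $\eta>0$ are fixed and

$$
h=\eta\lambda^2,\qquad \lambda\to0,\qquad \lambda^2L\to\infty . \tag{2.2}
$$

No other relation between $\lambda$ and $L$ is needed. The dimensionless vector potential is $a(E)=h\xi(E)=\eta v^2$. Define

$$
p_{n,j}=\frac1{2j+1}\prod_{l=1}^{j}\Big(1-\frac{l^2}{n^2}\Big)^{(-1)^{j-l}}\quad(0\le j<n),\qquad p_{n,j}=0\quad (j\ge n). \tag{2.3}
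$$

**Theorem 1.** *Let $N_{\mathbb R}(I)$ be the number of real eigenvalues of $H$ in an interval $I$. In the limit (2.2),*

$$
\frac{N_{\mathbb R}(I)}{nL}\longrightarrow\int_I p_{n,\lfloor a(E)\rfloor}\,\nu(E)\,dE\qquad\text{in }L^1 .
$$

Thus $p_{n,0}=1$, $p_{n,1}=\frac{n^2-1}{3n^2}$, $p_{n,2}=\frac{n^2-4}{5(n^2-1)}$, and

$$
\lim_{n\to\infty}p_{n,j}=\frac1{2j+1}.
$$

To describe all the eigenvalues $z$ we use the variable $x=2\pi\,\mathrm{Im}\,z/\Delta$, where $\Delta=(n\nu\xi)^{-1}$ is the level spacing of a segment of length $\xi$. Introduce polynomials $e_m$ and $D_j$, with $e_m=0$ for $m<0$ and $D_0=1$, by

$$
\sum_m e_m(x)\beta^m=(1+\beta)^n(1+2\beta)e^{2x\beta/n},\qquad D_j(x)=\det\big[e_{n-j+i-l}(x)\big]_{i,l=1}^{j}. \tag{2.4}
$$

Set

$$
u_j(x)=-\frac{j(j+1)}2+\frac{|x|}2\Big(1-\frac jn-\frac{D_j'(|x|)}{D_j(|x|)}\Big),\qquad \Phi_a(x)=\max_{0\le j\le n}\big[ja+u_j(x)\big]. \tag{2.5}
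$$

**Theorem 2.** *The distributional derivative $P_a=\Phi_a''$ is a probability measure with compact support.*

*(a) In the limit (2.2), for every bounded continuous $\chi$, in probability,*

$$
\frac1{nL}\sum_{z\in\operatorname{spec}H}\chi\Big(\mathrm{Re}\,z,\frac{\mathrm{Im}\,z}{\lambda^2}\Big)\longrightarrow\int\nu(E)\,dE\int P_{a(E)}(dx)\,\chi\Big(E,\frac{x}{2nv}\Big).
$$

*(b) Let $a>0$ be non-integer and $j=\lfloor a\rfloor$. Then $P_a(\{0\})=p_{n,j}$. If $1\le j<n$, the rest of $P_a$ has a density near the origin, which tends to $p_{n,j}^2$ as $x\to0$.*

*(c) As $n\to\infty$ at fixed $a$, $P_a$ converges weakly to the measure obtained from (2.5) by omitting $j/n$, maximizing over all $j\geq 0$, and replacing $D_j$ by the Bessel determinant*

$$
F_j(x)=x^{-j(j+1)/2}\det\big[I_{j+1+i-l}(\sqrt{8x})\big]_{i,l=1}^j .
$$

Both theorems rest on the solution of the isotropic white-noise wire [10]. Let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}\otimes1_n$, and let $W_r$ be Brownian motion on real symmetric $2n\times2n$ matrices, normalized like $V$. The transfer matrix at energy $\zeta\in\mathbb C$ solves the Stratonovich equation

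$$
dT_r=J(\circ dW_r-\zeta\,dr)\,T_r,\qquad T_0=1. \tag{2.6}
$$

Let $\Gamma_k=\lim_{r\to\infty} r^{-1}\mathbb E\log\|\Lambda^kT_r\|$ be the sum of its $k$ largest Lyapunov exponents.

Write $W=W^++W^-$, where $W^+$ commutes and $W^-$ anticommutes with $J$. These parts are independent. Both $W^+$ and $\mathrm{Re}\,\zeta$ can be removed by an orthogonal gauge transformation commuting with $J$, and this preserves the law of $W^-$. Hence $\Gamma_k$ is an even function of $y=\mathrm{Im}\,\zeta$ alone, and does not depend on the covariance of $W^+$. Being subharmonic in $\zeta$ [15], it is convex and continuous in $y$.

**Theorem 3.** *For $0\le j\le n$ and all real $y$,*

$$
\Gamma_{n-j}(y)=\tfrac12n(n+1)+u_j(2ny).
$$

*Moreover $\Gamma_{n-j}'(0+)=np_{n,j}$.*

At $y=0$ this gives the familiar exponents $1,2,\dots,n$.

We use the following standard facts. For $0\le l\le n$, let $\rho_l$ be the representation of $Sp(2n,\mathbb C)$ on the span of the Plücker vectors of isotropic $l$-planes. These representations are irreducible, inequivalent and defined over $\mathbb R$. They satisfy $\|\rho_l(g)\|=\|\Lambda^lg\|$ and $\Lambda^l\cong\Lambda^{2n-l}\cong\rho_l\oplus\rho_{l-2}\oplus\cdots$.

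## III. Derivation of the stationary distribution

Fix $\zeta=iy$ with $y>0$, and $1\le k\le n$. Arrange $k$ solutions of (2.6) into a $2n\times k$ matrix $\psi$, and put

$$
U=(\mathrm{Re}\,\psi,\mathrm{Im}\,\psi),\qquad G=U^TU,\qquad \Omega=U^TJU,\qquad \tau=\begin{pmatrix}0&1_k\\-1_k&0\end{pmatrix}.
$$

Then $dU=J\circ dW\,U-yJU\tau\,dr$. The generator is $\mathcal L=\mathcal L_0+yX$, where $X$ is the vector field $-JU\tau$ and $\mathcal L_0$ is a sum of squares of vector fields. All these fields are divergence free, so $\mathcal L^*=\mathcal L_0-yX$.

The noise preserves $\Omega$. Writing $\{\cdot,\cdot\}$ for the anticommutator, one has

$$
X\Omega=\{\tau,G\},\qquad XG=-\{\tau,\Omega\},\qquad \mathcal L_0G=2(n+1)G. \tag{3.1}
$$

For symmetric $Q$, the martingale part of $d\operatorname{tr}QG$ is $2\operatorname{tr}(dW\,UQU^TJ)$. Therefore

$$
\mathcal L_0e^{-\frac12\operatorname{tr}QG}=\Big[\tfrac12\operatorname{tr}QGQG+\tfrac12\operatorname{tr}Q\Omega Q\Omega-(n+1)\operatorname{tr}QG\Big]e^{-\frac12\operatorname{tr}QG}. \tag{3.2}
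$$

Let $\mathcal M$ be the set of $U$ for which $\Omega$ commutes with $\tau$ and $\tau^{-1}\Omega>0$. This says that $\psi$ spans an isotropic plane on which $-i\psi^*J\psi$ is positive. By (3.1) the process stays in $\mathcal M$.

The matrices commuting with $\tau$ form a group $GL(k,\mathbb C)$. It acts freely and properly on $\mathcal M$ from the right and commutes with $\mathcal L$. The quotient $\mathcal O$ is an open subset of the complex isotropic Grassmannian, and every plane in $\mathcal O$ has a basis with $\Omega=\tau$.

Let $S$ run over the real symmetric $2k\times2k$ matrices with $S\tau=-\tau S$ and $\|S\|<1$. Consider the measure

$$
\delta(\Omega-\tau)\,\det(1+S)^{-n-1}\exp\big(-y\operatorname{tr}(1+S)^{-1}G\big)\,dU\,dS. \tag{3.3}
$$

Its total mass $\mathcal N(y)$ is finite, as Section IV shows.

**Proposition 1.** *The normalized image of (3.3) on $\mathcal O$ is stationary, and*

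$$
\Gamma_k(y)=-\frac y2\frac{d}{dy}\log\mathcal N(y). \tag{3.4}
$$

*Proof.* For positive definite $2k\times2k$ matrices $Q$, put

$$
w=(\det Q)^{n-2k}e^{-\frac12\operatorname{tr}QG},\qquad B=y\{\tau,Q^{-1}\},\qquad \delta=\delta(\Omega-B).
$$

Here $\delta$ is the delta function on antisymmetric matrices. It is well defined for $U$ of full rank, where $U\mapsto\Omega$ is a submersion.

The vector field $Q\mapsto QGQ$ has divergence $(2k+1)\operatorname{tr}QG$. Hence (3.2) becomes

$$
\mathcal L_0w=-\operatorname{div}_Q(w\,QGQ)+\tfrac12w\operatorname{tr}Q\Omega Q\Omega .
$$

Two cancellations now occur. On the set $\Omega=B$,

$$
\tfrac12w\operatorname{tr}Q\Omega Q\Omega=\tfrac y2\,w\operatorname{tr}Q\{\tau,\Omega\}=yXw .
$$

Also, the derivative of $\Omega-B$ along $QGQ$ is $y\{\tau,G\}$, which equals $yX(\Omega-B)$. Since $\mathcal L_0$ commutes with $\delta$, we obtain

$$
(\mathcal L_0-yX)(w\delta)=-\operatorname{div}_Q(w\delta\,QGQ). \tag{3.5}
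$$

Integrate over $Q$, and against a test function compactly supported among the $U$ of full rank. There are no boundary terms. The constraint bounds $\operatorname{tr}Q^{-1}$, and $w$ decays exponentially at infinity. Thus the measure $\mu=dU\int w\delta\,dQ$, which is carried by $\mathcal M$, satisfies $\mathcal L^*\mu=0$.

For $g\in GL(k,\mathbb C)$, make the substitution $U\to Ug$, $Q\to g^{-1}Qg^{-T}$. The factors $dU$, $w$, $dQ$, $\delta$ are multiplied by $|\det g|$ to the powers $2n$, $-2(n-2k)$, $-(2k+1)$, $-(2k-1)$. These powers add up to zero. So $\mu$ is the product of Haar measure and a measure $\bar\mu$ on $\mathcal O$, and $\int\mathcal Lf\,d\bar\mu=0$ for $f\in C_c^\infty(\mathcal O)$.

Up to a constant, $\bar\mu$ is obtained by conditioning $\mu$ on $\Omega=\tau$. The constraint $B=\tau$ means $Q^{-1}=(1+S)/2y$, and $dQ=(\det Q)^{2k+1}d(Q^{-1})$. This gives (3.3).

Echeverría's theorem [17, Theorem 4.9.17] says that a probability measure annihilating $\mathcal LC_c^\infty$ is the marginal of a stationary solution of the martingale problem. The solution is unique here, because the coefficients are smooth and the process does not leave $\mathcal O$. This proves stationarity.

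Start the process from the normalized $\bar\mu$, independently of the noise. By Oseledets' theorem, the vectors that grow more slowly than $\|\rho_k(T_r)\|$ form a proper subspace. Since $\bar\mu$ has a density, it does not charge such a subspace. So $\det\psi^*\psi$ grows at the rate $2\Gamma_k$.

The ratio $\sqrt{\det\Omega}/\det\psi^*\psi$ is a positive function on $\mathcal O$, hence stationary. By (3.1), the derivative of $\log\sqrt{\det\Omega}$ equals $y\operatorname{tr}G$ in a basis with $\Omega=\tau$. The ergodic theorem gives

$$
2\Gamma_k=y\langle\operatorname{tr}G\rangle,
$$

where the brackets denote the average over (3.3).

Let $\bar G$ be the average of $G$ at fixed $Q$. The flow $U\to Ue^{tQ\tau}$ preserves $dU$, $\Omega=\tau$ and $\operatorname{tr}QG$. Consequently $\tau Q\bar G=\bar GQ\tau$. The constraint $B=\tau$ can be written as $y(Q^{-1}-\tau Q^{-1}\tau)=1$. Multiplying it by $Q\bar G$ and taking the trace, we find $\operatorname{tr}Q\bar G=2y\operatorname{tr}\bar G$. Hence $\Gamma_k=\frac14\langle\operatorname{tr}QG\rangle$, which is (3.4). ∎

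## IV. Lyapunov exponents at complex energy

In this section $\propto$ omits nonzero factors that depend only on $n$ and $k$. We write $\Delta(\cdot)$ for the Vandermonde product and set $j=n-k$.

### A. Reduction to a determinant

Put $U=U_0Q^{-1/2}$, so that $U_0$ is a standard Gaussian matrix. Let $p(t)$ be the density of $U_0^TJU_0$ at an antisymmetric matrix with singular values $t_1,\dots,t_k$, each counted once. The characteristic function of $U_0^TJU_0$, at a matrix with singular values $\alpha_i$, is $\prod_i(1+\alpha_i^2)^{-n}$.

By Harish-Chandra's formula [18], the $O(2k)$ average of a plane wave is proportional to $\det[\cos\alpha_it_l]/\Delta(\alpha^2)\Delta(t^2)$. The radial Jacobian is $\Delta(t^2)^2$. Computing the Fourier transform with Andréief's identity, one verifies that

$$
p(t)\propto\frac{\det[\varphi^{(2l-2)}(t_i)]_{i,l=1}^k}{\Delta(t^2)},\qquad \varphi(t)=\int_{\mathbb R}\frac{e^{i\alpha t}\,d\alpha}{(1+\alpha^2)^n}. \tag{4.1}
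$$

The matrix $S$ is equivalent to a complex symmetric $k\times k$ matrix, and has eigenvalues $\pm\sigma_i$. With $b_i=1-\sigma_i^2$, the radial part of $dS$ is $|\Delta(b)|\,db$, and $\det(1+S)=\prod b_i$. The singular values of $Q^{1/2}\tau Q^{1/2}$ are $t_i=2y/\sqrt{b_i}$. Integration over $U$ in (3.3) therefore gives $(\det Q)^{-n+k-1/2}p(t)$, and

$$
\mathcal N(y)\propto y^{-k(2n-2k+1)}\int_{(0,1)^k} p(t)\,|\Delta(b)|\prod_ib_i^{-k-1/2}\,db .
$$

On passing to the variables $t_i$, all additional powers of $t_i$ cancel. The result is

$$
\mathcal N(y)\propto y^{-k(2n-k+1)}Z_k(2y),\qquad Z_k(s)=\int_{s<t_1<\dots<t_k}\det[\varphi^{(2l-2)}(t_i)]\,dt. \tag{4.2}
$$

This is finite, and (3.4) yields

$$
\Gamma_k(y)=\frac{k(2n-k+1)}2-y\frac{Z_k'(2y)}{Z_k(2y)}. \tag{4.3}
$$

Define the functional $\mathcal I(f)=\oint_{|\alpha-1|=1/2}f(\alpha)(1-\alpha^2)^{-n}d\alpha$. For $t>0$ one has $\varphi(t)\propto\mathcal I(e^{-\alpha t})$. Insert this in (4.2) and use the de Bruijn–Schur identity [18]

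$$
\int_{s<t_1<\dots<t_k}\det[e^{-\alpha_lt_i}]\,dt=\prod_i\frac{e^{-s\alpha_i}}{\alpha_i}\prod_{i<l}\frac{\alpha_i-\alpha_l}{\alpha_i+\alpha_l}.
$$

The derivatives of $\varphi$ supply a factor $\Delta(\alpha^2)$, which turns the last product into $\pm\Delta(\alpha)^2$. Hence

$$
Z_k(s)\propto\det\big[\mathcal I(\alpha^{i+l-1}e^{-s\alpha})\big]_{i,l=0}^{k-1}. \tag{4.4}
$$

Substituting $\alpha=1-2\beta$ and taking residues gives

$$
Z_k(s)\propto e^{-ks}\det[h_{j+i-l}]_{i,l=1}^k,\qquad \sum_mh_m\beta^m=\frac{e^{2s\beta}}{(1-\beta)^n(1-2\beta)}.
$$

This determinant is the Schur function of the partition $(j^k)$ at a positive specialization. By the dual Jacobi–Trudi identity [19] it equals $D_j(ns)$. In particular, $D_j$ has nonnegative coefficients and $D_j(0)>0$. Equation (4.3) is now the first formula of Theorem 3. It extends to $y\le0$ by continuity and symmetry.

### B. Behavior near the real axis

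Let $r_k=\Gamma_k'(0+)=-Z_k'(0)/Z_k(0)$. Equation (2.5) gives $r_n=n$ and $r_0=0$.

For $j=1$ and $n\geq2$ one has $D_1(0)=n^2$ and $D_1'(0)=(n-1)(2n-1)/3$. Thus $r_{n-1}=(n^2-1)/3n$.

For the remaining values we use the monic Gegenbauer polynomials $g_l\propto(1-\alpha^2)^n\partial_\alpha^l(1-\alpha^2)^{l-n}$, with $0\le l<n$. They have the parity of $l$. Integration by parts shows that $\mathcal I(\alpha^ig_l)=0$ for $0\le i<l$. Their recurrence is

$$
g_{l+1}=\alpha g_l+\beta_lg_{l-1},\qquad\beta_l=\frac{l(2n-l)}{4(n-l)^2-1}\qquad(1\le l\le n-2).
$$

Put $C_l=\mathcal I(g_l/\alpha)$, and let $1\le k<n$. In the last column of (4.4) at $s=0$ we may replace $\alpha^{k-1}$ by $g_{k-1}$. Only the top entry $C_{k-1}$ survives.

Applying $-\partial_s$ to the determinant replaces $\alpha^{k-1}$ in that column by $\alpha^k$. By parity, this may be replaced by $g_k$, leaving only the top entry $C_k$. Hence $r_k=C_k/C_{k-1}$.

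The recurrence gives $C_{k+1}=\beta_kC_{k-1}$, so

$$
r_{n-j}\,r_{n-j+1}=\frac{n^2-j^2}{4j^2-1}\qquad(2\le j<n). \tag{4.5}
$$

Together with the initial values, this proves $r_{n-j}=np_{n,j}$ and completes the proof of Theorem 3.

For non-integer $a$, the maximum in (2.5) near $x=0$ is attained only at $j=\min(\lfloor a\rfloor,n)$. So $P_a(\{0\})=2u_j'(0+)=p_{n,j}$.

If $k<n$, the integrand of (4.2) is continuously differentiable, antisymmetric, and even in $t_1$. It follows that $Z_k''(0)=0$. Then (4.3) gives $u_j''(0+)=r_k^2/n^2$. This proves Theorem 2(b).

The function $\Phi_a$ is convex, and equals $|x|/2$ for large $|x|$. Thus $P_a$ is a probability measure with compact support.

### C. Thick wires

As $n\to\infty$ with $m$ fixed, (2.4) gives

$$
\frac{e_{n-m}(x)}{2n^{m+1}}\to\sum_{i\ge0}\frac{(2x)^i}{i!\,(m+1+i)!}=(2x)^{-(m+1)/2}I_{m+1}(\sqrt{8x}),
$$

locally uniformly in complex $x$. Consequently $D_j'/D_j\to F_j'/F_j$ locally uniformly on $[0,\infty)$.

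Since $u_j\le-j(j+1)/2+|x|/2$, only boundedly many $j$ matter in (2.5). So $\Phi_a$ converges locally uniformly.

The sequence $u_j$ is concave in $j$, because the Lyapunov exponents are ordered. Also $xF_1'/F_1\to\infty$ as $x\to\infty$. Hence the limit of $\Phi_a$ again equals $|x|/2$ for large $|x|$. This proves Theorem 2(c).

## V. Density of complex eigenvalues in a long wire

Let $\mathcal E$ be the set of $E\in(-2,2)\setminus\{0\}$ for which $a(E)$ is not an integer. All estimates below are uniform for $E$ in compact subsets of $\mathcal E$ and for bounded $\zeta$. To prove such uniformity it suffices to work along subsequences on which these parameters converge.

### A. Transfer matrices

Write $E=2\cos\kappa$ and $z=E+\zeta v/\xi$. After the substitution $\phi_r=e^{hr}\psi_r$, the one-step transfer matrix is $\begin{pmatrix}z-\lambda V_r&-1\\1&0\end{pmatrix}$.

Conjugate it by $\begin{pmatrix}\sin\kappa&\cos\kappa\\0&1\end{pmatrix}$ and pass to the rotating frame. The transfer matrix around the ring becomes $O=e^{L\kappa J}$ times the ordered product of the symplectic matrices

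$$
1+J\big(\xi^{-1/2}V_r-\xi^{-1}\zeta\big)\Pi_r,\qquad \Pi_r=e^{-r\kappa J}\begin{pmatrix}0&0\\0&2\end{pmatrix}e^{r\kappa J}. \tag{5.1}
$$

Here $V_r$ acts on the orbital index.

Divide the ring into $M=\lfloor L/\xi\rfloor$ segments, each of length $\xi(1+o(1))$. Let $A_1(\zeta),\dots,A_M(\zeta)$ be the products of (5.1) over these segments. We call them blocks. They are independent entire functions, real for real $\zeta$.

The determinant identity of Ref. [8] states that $\det(z-H)=\pm f(\zeta)$, where

$$
f(\zeta)=e^{-nhL}\det(OA_M\cdots A_1-e^{hL}).
$$

Decomposing the exterior powers into the $\rho_l$, we get

$$
f(\zeta)=\sum_{l=0}^n(-1)^ls_l\operatorname{tr}\rho_l(OA_M\cdots A_1),\qquad s_l=\frac{\sinh((n-l+1)hL)}{\sinh hL}. \tag{5.2}
$$

Note that $M^{-1}\log s_l\to(n-l)a$.

**Lemma 1.** *(a) Each block converges in law, as an entire function, to the solution $A^\infty(\zeta)$ of (2.6) at $r=1$, with a different covariance of $W^+$.*

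*(b) For each $R$, all moments of $\max_{|\zeta|\le R}\|A(\zeta)\|$ are bounded uniformly in small $\lambda$. This remains true if $V$ is replaced by $V\cos\theta+V'\sin\theta$, with $V'$ an independent copy, and one also maximizes over complex $|\theta|\le10$. Moreover $\log\|A(\zeta)\|\le CK(1+|\zeta|)$, where $K$ has bounded moments.*

*(c) $A^\infty(\zeta)$ has a density on $Sp(2n,\mathbb R)$ for real $\zeta$, and on $Sp(2n,\mathbb C)$ otherwise. The pair $(A^\infty(0),\partial_\zeta A^\infty(0))$ has a density on the tangent bundle of $Sp(2n,\mathbb R)$.*

*Proof.* Each factor (5.1) multiplies any fixed even moment of the Hilbert–Schmidt norm by at most $1+C/\xi$. The same holds for bounded complex $\theta$. Cauchy's formula then bounds the maxima.

Let $K$ be the largest squared norm of a partial product at $\zeta=0$. It has bounded moments by Doob's inequality. A symplectic matrix and its inverse have equal norms, so variation of constants gives $\|A(\zeta)\|\le K^{1/2}e^{CK|\zeta|}$. This proves (b).

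The matrix $\Pi_r-1$ is a combination of the Pauli matrices $\sigma_3,\sigma_1$ with coefficients $\cos2r\kappa$ and $\sin2r\kappa$, up to signs. For $E\ne0,\pm2$, the harmonics $e^{2ir\kappa}$ and $e^{4ir\kappa}$ average to zero. The diffusion approximation for Markov chains [17, Section 7.4], used as in Ref. [16], gives the drift $-\zeta J$ and the noise

$$
W_0\otimes1+2^{-1/2}(W_1\otimes\sigma_3+W_2\otimes\sigma_1).
$$

Here the $W_i$ are independent $n\times n$ Brownian motions normalized like $V$. The second term has the law of $W^-$. The Itô–Stratonovich corrections of the two terms cancel. With the tightness supplied by (b), this proves (a).

The values of $JW^-$ span the noncompact part $\mathfrak p$ of $\mathfrak{sp}(2n,\mathbb R)$, which generates the whole algebra. Brackets with the drift supply $\zeta\mathfrak p$. For non-real $\zeta$ we thus generate the complex algebra. For $\zeta=\epsilon$ with $\epsilon^2=0$ we generate the Lie algebra of the tangent group. Hörmander's theorem gives (c). ∎

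Let $\mathcal F$ be the span of the matrix elements of $\rho_0,\dots,\rho_n$, with any norm. By irreducibility and inequivalence, the norm of $g\mapsto\sum_l\operatorname{tr}(B_l\rho_l(g))$ is comparable to $\max_l\|B_l\|$. The next lemma is proved in Appendix A.

**Lemma 2.** *For small $\lambda$, every block $A$ and every $F\in\mathcal F$ with $\|F\|=1$ satisfy $\mathbb E\log^2|F(A(\zeta))|\le C$.*

### B. The logarithmic potential

Consider a product $T=T'AT''$ of blocks. Apply Lemma 2 conditionally on $T'$ and $T''$ to the matrix element between their top singular vectors. It shows that

$$
\log\|\rho_l(T)\|-\log\|\rho_l(T')\|-\log\|\rho_l(T'')\|
$$

is bounded in $L^2$. In the same way, for a product $T$ of one or more blocks and any unit vector $e$,

$$
\log\|\rho_l(T)e\|-\log\|\rho_l(T)\|\quad\text{is bounded in }L^2. \tag{5.3}
$$

Cut a product $T_m$ of $m$ blocks into pieces of $\ell$ blocks, separated by single blocks. The logarithm of its norm is then a sum of independent terms, up to an error $O(m/\ell)$ in $L^2$. Use Lemma 1, and let $\ell\to\infty$ last. We obtain, as $\lambda\to0$ and $m\to\infty$,

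$$
m^{-1}\log\|\rho_l(T_m(\zeta))\|\to\Gamma_l(\mathrm{Im}\,\zeta)\qquad\text{in }L^2. \tag{5.4}
$$

As a function of $A_M$, the expression (5.2) belongs to $\mathcal F$. Its norm is comparable to $\max_ls_l\|\rho_l(A_{M-1}\cdots A_1)\|$. Lemma 2, (5.4) and Theorem 3 give

$$
M^{-1}\log|f(\zeta)|\to\max_l\big[(n-l)a+\Gamma_l(\mathrm{Im}\,\zeta)\big]=\tfrac12n(n+1)+\Phi_a(2n\,\mathrm{Im}\,\zeta) \tag{5.5}
$$

in $L^2$.

Let $\chi\in C_c^\infty(\mathcal E\times\mathbb R)$. By Poisson's equation, the left side in Theorem 2(a) equals

$$
\frac1{2\pi n}\int(\partial_Y^2\chi+\lambda^4\partial_E^2\chi)\,\frac{\log|\det(E+i\lambda^2Y-H)|}{\lambda^2L}\,dE\,dY .
$$

Insert (5.5), with $\zeta=ivY$ and $\lambda^2L=v^2M(1+o(1))$. This gives the asserted limit.

The limiting measure has total mass one and is carried by $\mathcal E\times\mathbb R$. The convergence therefore extends to all bounded continuous $\chi$. Theorem 2 is proved.

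## VI. Density of real eigenvalues

Theorem 2 gives an upper bound on the number of real eigenvalues. For the lower bound we must control the slope of

$$
\mathcal U(y)=\mathbb E\log|f(iy)|
$$

at arbitrarily small $y>0$, however fast $y$ vanishes with $\lambda$ and $L$. We may assume $a<n$, since otherwise the upper bound is zero. Put $k=n-\lfloor a\rfloor$.

### A. A local formula

Fix a block $A$. Let $q(w)$ be $f(iy)$ with $A(iy)$ replaced by $A(iy+w)$, the other blocks being unchanged. The logarithmic derivative of $f$ is the sum of $q'(0)/q(0)$ over the blocks.

Let $b$ be $\xi^{1/2}$ times the mean of $n^{-1}\operatorname{tr}V_r$ over the block. This variable is Gaussian, with a density $\omega$ whose variance tends to $2/n$. It converges jointly with $A$.

By (5.1), $A(\zeta)=A^\circ(\zeta-b)$ with $A^\circ$ independent of $b$. Averaging over $b$ gives

$$
\mathcal U(y)-\mathcal U(0)=\sum_{\rm blocks}\int_0^y\mathbb E\,\Xi(y')\,dy',\qquad \Xi(y)=-\int_{\mathbb R}\omega(b-w)\,\mathrm{Im}\frac{q'(w)}{q(w)}\,dw. \tag{6.1}
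$$

To justify the interchanges of integration, we use the bound

$$
\int_{-R}^R\Big|\mathrm{Im}\frac{q'}q\Big|\,dw\le C\Big(1+\log\frac{\max_{|w|\le4R}|q(w)|}{|q(0)|}\Big), \tag{6.2}
$$

valid for any entire $q$. Indeed, Jensen's formula bounds the number of zeros in $|w|\le3R$. The argument of each Blaschke factor has variation at most $2\pi$ on the segment. The zero-free factor is controlled by the Borel–Carathéodory inequality.

By Lemmas 1(b) and 2, the right side of (6.2) is at most $1+R$ times one random variable that is bounded in $L^2$. So $\Xi(y)$ is bounded in $L^{3/2}$, uniformly for bounded $y$. The contribution of $|w|>R$ to $\Xi(y)$ is uniformly small in $L^1$ for large $R$.

**Proposition 2.** *In the limit (2.2), for any choice of block and any two sequences $y,y'\to0+$, one has $\mathbb E\,\Xi(y)-\mathbb E\,\Xi(y')\to0$.*

### B. Proof of Proposition 2

Relabel the ring so that $A=A_M$, and pass to a subsequence on which $E$ and $O$ converge. Put $T=A_{M-1}\cdots A_1$ and $\Theta(y)=\rho_k(T(iy))$. We show that $\Xi(y)$ has a limiting law which does not depend on the sequence $y$.

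**Step 1: contraction.** Let $d$ be the sine of the angle between complex lines. For unit vectors $e,e'$,

$$
\frac{d(\rho_k(g)e,\rho_k(g)e')}{d(e,e')}\le\frac{\|\Lambda^2\rho_k(g)\|}{\|\rho_k(g)e\|\,\|\rho_k(g)e'\|}.
$$

The numerator is at most $\|\Lambda^{k-1}g\|\,\|\Lambda^{k+1}g\|$. At $y=0$ this grows with an exponent at most $2\Gamma_k(0)-1$.

Let $g$ be a product of a large fixed number of blocks, and let $y$ and $\lambda$ be small. By (5.3) and Lemma 1, the logarithm of the right side has mean at most $-1$ and bounded exponential moments. A small power of the right side therefore has mean less than one. Iterating, we find $\alpha\in(0,1)$ and $c>0$ such that any $m$ consecutive blocks satisfy

$$
\mathbb E\,d\big(\rho_k(T_m(iy))e,\rho_k(T_m(iy))e'\big)^\alpha\le Ce^{-cm}d(e,e')^\alpha. \tag{6.3}
$$

The same holds for the transposed products.

**Step 2: the two ends.** Fix a vector $e$ of a real orthonormal basis, and let $\langle\cdot,\cdot\rangle$ be the bilinear product. Set

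$$
c(y)=\frac{\langle\Theta(0)e,\Theta(y)e\rangle}{\|\Theta(0)e\|},\qquad \psi(y)=\frac{\Theta(y)e}{c(y)}.
$$

Define $\tilde c$ and $\tilde\psi$ in the same way from $\Theta^T$.

Let $\Theta^{(\ell)}(y)$ be the product in which only the last $\ell$ blocks are taken at $iy$, and the others at $0$. Change the energy in one block at a time. Each change moves a line by at most $y$ times a variable with bounded moments, and the subsequent blocks contract this displacement by (6.3). Hence

$$
\mathbb E\,d\big(\Theta(y)e,\Theta^{(\ell)}(y)e\big)^\alpha\le Cy^\alpha e^{-c\ell}\qquad(\ell\ge0). \tag{6.4}
$$

For large $\ell$ and small $y$, the vector $(\psi(y)-\psi(0))/iy$ is thus close in probability to the corresponding derivative for $\Theta^{(\ell)}$. This derivative is real. It depends continuously on the last $\ell$ blocks, on their $\zeta$-derivatives at $0$, and on the direction of the real vector entering them. By (6.3), that direction is determined up to an arbitrarily small error by finitely many further blocks.

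Lemma 1(a) now shows that, up to a common sign,

$$
\Big(\psi(0),\frac{\psi(y)-\psi(0)}{iy}\Big)\longrightarrow(\psi,\dot\psi)\quad\text{in law}. \tag{6.5}
$$

The limit is real and does not depend on the sequence $y$. The other end gives a limit $(\tilde\psi,\dot{\tilde\psi})$ in the same way. The convergence is joint with $(A,b)$, and the three limits are independent, being determined by disjoint groups of blocks.

**Step 3: the remainder.** The entries of $\langle e,\Theta e\rangle\Theta-(\Theta e)(\Theta^Te)^T$ are $2\times2$ minors of $\Theta$. Multiply (5.2) by $(-1)^k\langle e,\Theta e\rangle/(s_kc\tilde c)$. This factor is almost surely nonzero and does not depend on $w$, so it does not change $\Xi$. After this normalization,

$$
q(w)=\big\langle\tilde\psi(y),\rho_k(OA(iy+w))\,\psi(y)\big\rangle+F_y(OA(iy+w)). \tag{6.6}
$$

Here $F_y\in\mathcal F$. The function $c\tilde cF_y$ depends linearly, with bounded real coefficients, on the matrices

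$$
\Lambda^2\rho_k(T(iy)),\qquad (s_l/s_k)\,(\rho_k\otimes\rho_l)(T(iy))\quad(l\ne k).
$$

Since $k$ is the unique maximizer in (5.5) at $y=0$, all these matrices have growth exponents at most $2\Gamma_k(0)-\delta$, for some $\delta>0$.

Let $\varpi$ be any of these representations, or $\rho_k$ itself, and let $\gamma$ be its top exponent for (2.6) at $y=0$. Fix $\varepsilon>0$. Submultiplicativity and the argument of Step 1 give

$$
\mathbb E\|\varpi(T_m(iy))\|^{\alpha'}\le Ce^{\alpha'm(\gamma+\varepsilon/2)}
$$

for some small $\alpha'>0$. Change one block at a time and apply Markov's inequality. With probability tending to one,

$$
\|\varpi(T(0))\|+y^{-1}\|\varpi(T(iy))-\varpi(T(0))\|\le e^{M(\gamma+\varepsilon)}.
$$

By (5.3), (5.4) and (6.4), the moduli of $c$ and $\tilde c$, at $y$ and at $0$, exceed $e^{M(\Gamma_k(0)-\varepsilon)}$ with probability tending to one. Taking $\varepsilon\ll\delta$, we obtain

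$$
\|F_0\|\to0,\qquad y^{-1}\|F_y-F_0\|\to0\qquad\text{in probability}.
$$

Note also that $F_0$ is real on real matrices.

**Step 4: the argument of $q$.** Equations (6.5) and (6.6) imply that $(q,\ y^{-1}\mathrm{Im}\,q)$ converges in law, up to a common sign and locally uniformly on $\mathbb R$, to a pair of real analytic functions $(q_0,q_1)$. With $\epsilon^2=0$, they are given by

$$
q_0(w)+\epsilon q_1(w)=\big\langle\tilde\psi+\epsilon\dot{\tilde\psi},\ \rho_k(OA^\infty(w+\epsilon))(\psi+\epsilon\dot\psi)\big\rangle. \tag{6.7}
$$

The following lemma is proved in Appendix B.

**Lemma 3.** *Almost surely $q_0(0)\ne0$, and $q_0$ and $q_1$ have no common real zero.*

Use a Skorokhod representation. Away from the zeros of $q_0$, the function $q$ approaches a nonzero real function. Near each zero, $\mathrm{Im}\,q$ has the constant sign of $q_1$.

Consequently the continuous branch of $\arg q(w)-\arg q(0)$ converges, almost everywhere and locally boundedly, to a step function. Its jumps are $0$ or $\pm\pi$, and they are determined by $(q_0,q_1)$.

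Integrate by parts in (6.1) on $[-R,R]$, and use the tail bound following (6.2). We see that $\Xi(y)$ converges in law to a limit independent of the sequence $y$. Uniform integrability completes the proof. ∎

### C. Proof of Theorem 1

Equation (6.1) and Proposition 2 give

$$
\lim_{y_0\downarrow0}\ \limsup\ \sup_{0<y\le y_0}\Big|\frac{\mathcal U(y)-\mathcal U(0)}{My}-\frac{\mathcal U(y_0)-\mathcal U(0)}{My_0}\Big|=0,
$$

where the $\limsup$ refers to (2.2). By (5.5) and Theorem 3, the second quotient tends to $np_{n,\lfloor a\rfloor}$ under the same successive limits. All this is uniform on compact subsets of $\mathcal E$ where $a<n$.

For a real polynomial $D$ and $\chi\in C_c(\mathbb R)$,

$$
\lim_{t\downarrow0}\frac1\pi\int\chi(E)\,\frac{\log|D(E+it)|-\log|D(E)|}{t}\,dE=\sum_{\text{real zeros }z}\chi(z). \tag{6.8}
$$

Conjugate pairs contribute nothing to the limit. The expression under the limit is bounded by $\|\chi\|_\infty\deg D$.

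Apply (6.8) to $D(z)=\det(z-H)$, with $t=yv/\xi$, and take expectations. For $\chi\ge0$ supported in the above set of energies, this gives

$$
\frac1{nL}\,\mathbb E\sum_{z\in\mathbb R\cap\operatorname{spec}H}\chi(z)\longrightarrow\int\chi(E)\,p_{n,\lfloor a(E)\rfloor}\,\nu(E)\,dE .
$$

The real axis is closed. By Theorem 2(a,b), the right side is therefore also an asymptotic upper bound, in probability, for the normalized sum itself. A bounded variable with these two properties converges in $L^1$.

Finally, Theorem 2 shows that small neighborhoods of $\mathbb R\setminus\mathcal E$ and of the endpoints of $I$ contain a small fraction of the eigenvalues. This proves Theorem 1. ∎

## VII. Discussion

For $n=1$ and $a>1$, the measure $P_a$ consists of two atoms at $x=\pm2(a-1)$. These are the known curves of the single chain [3].

A mixture appears already for two channels. For $n=2$ and $1<a<2$,

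$$
P_a(dx)=\frac14\,\delta(x)\,dx+\frac{4\,\mathbf 1_{|x|<x_*}}{(4+|x|)^3}\,dx+\text{two atoms at }\pm x_*,\qquad \frac{x_*}4+\frac{x_*}{2(4+x_*)}=a-1 .
$$

At a given energy one thus finds real eigenvalues, a two-dimensional cloud, and curves bounding the cloud.

Since $a(E)=\eta(4-E^2)$, the staircase can be seen in a single sample. All but a vanishing fraction of the eigenvalues near the band edges are real. Towards the center, the fraction in a thick wire steps through $\frac13,\frac15,\dots$, as far as the value of $\eta$ allows.

There are two differences from the zero-dimensional solution [2]. The real fraction does not decay with the length of the sample. Also, on the scale $\Delta$, the density of complex eigenvalues does not vanish at the real axis. On every mixed plateau it equals the square of the real fraction.

The results concern weak disorder with orthogonally invariant coupling of the channels, and the limit $n\to\infty$ is taken last. We expect the values $1/(2j+1)$ to hold for general thick wires of the orthogonal class, including strips with diagonal disorder, but this is not proved here. The thresholds $h\xi=j$ themselves and two-dimensional samples also remain open.

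## Appendix

### A. Proof of Lemma 2

Lemma 1(b) controls the positive part of the logarithm. Let $Y=\log^+\big(1/|F(A(\zeta))|\big)$.

These variables are tight as $\lambda\to0$, uniformly in $F$, in $\zeta$ and in the block. Otherwise, along a subsequence, a nonzero $F\in\mathcal F$ would vanish at $A^\infty(\zeta)$ with positive probability. This contradicts Lemma 1(c).

Let $g(\theta)$ be $F(A(\zeta))$ with $V$ replaced by $V\cos\theta+V'\sin\theta$. It is entire in $\theta$, and $K'=\log^+\max_{|\theta|\le10}|g|$ is bounded in $L^2$. For real $\theta$, the variable $Y_\theta=\log^+(1/|g(\theta)|)$ has the law of $Y$. The variables $Y_0$ and $Y_{\pi/2}$ are independent.

Apply the Riesz decomposition and Harnack's inequality to the nonnegative superharmonic function $K'-\log|g|$. They give

$$
\int_0^{\pi/2}Y_\theta^2\,d\theta\le C\big(K'+\min(Y_0,Y_{\pi/2})\big)^2 .
$$

Truncate at a level $R$ and take expectations. For every $t>0$,

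$$
\mathbb E(Y\wedge R)^2\le C_1\Big(1+t^2+\mathbb P(Y>t)\,\mathbb E(Y\wedge R)^2\Big).
$$

By tightness we can choose $t$ with $C_1\mathbb P(Y>t)\le\frac12$ for all small $\lambda$. Letting $R\to\infty$ proves the lemma. ∎

### B. Proof of Lemma 3

Separate the last block in the construction of (6.5). Up to an invertible scalar factor,

$$
\psi+\epsilon\dot\psi=\rho_k(g+\epsilon\dot g)(\psi'+\epsilon\dot\psi').
$$

Here $\psi'\neq0$, and $(g,\dot g)$ is independent of $\psi'$, $\dot\psi'$ and the other variables in (6.7). The scalar factor does not affect common zeros. By Lemma 1(c), $(g,\dot g)$ has a density on the tangent bundle of $Sp(2n,\mathbb R)$.

Condition on everything except $(g,\dot g)$. Then

$$
q_0(w)=F_w(g),\qquad q_1(w)=dF_w(g)[\dot g]+F^1_w(g).
$$

For each real $w$, $F_w$ is a real matrix element of $\rho_k$. It is not identically zero, by irreducibility. In particular $q_0(0)\neq0$ almost surely.

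The set $\{F_w=dF_w=0\}$ has codimension at least two in the group. To see this, note that minors are affine under perturbations of rank one. So $F_w$ is affine in $t$ along every line $(1+tJuu^T)g$.

The matrices $Juu^T$ span the Lie algebra. If the set contained a piece of a hypersurface, one family of these lines would be transversal to it at some point. On each nearby line of this family $F_w$ would have a double zero, and would vanish identically. The lines fill an open set, so $F_w\equiv0$, a contradiction.

Where $F_w=0$ and $dF_w\ne0$, the equation $q_1=0$ is a nontrivial affine condition on $\dot g$. Thus, for each fixed $w$, the set $\{q_0=q_1=0\}$ has codimension at least two in the tangent bundle.

The real analytic set of all solutions $(w,g,\dot g)$ therefore has dimension smaller than that of the tangent bundle. Its projection to $(g,\dot g)$ has measure zero. ∎
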